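# A short convergence proof for splitting methods for the Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give one short proof of the convergence results of Iusem, Júdice, Sessa and Sarabando for their splitting methods A1, A2 and B2 for the Eigenvalue Complementarity Problem. If the iterates are bounded, and the line search in A2 and B2 is of a standard type (exact or Armijo, for instance), then all cluster points are complementary eigenvectors and the Rayleigh quotients converge. If the limiting eigenvalue is also strictly complementary and simple, the iterates converge. The proof uses one monotone scalar sequence and a change-of-sign argument. We also show that the iterates of A2 and B2 are always bounded under an exact or Armijo search, and that the fourth method, B1, can cycle on a nonsymmetric problem.

**KEYWORDS** Eigenvalue problems; complementarity problems; splitting methods; convergence analysis

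**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 90C30; 65K05

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite (PD), that is, $x^tBx>0$ whenever $x\ne0$. Symmetry is not part of this definition. The *Eigenvalue Complementarity Problem* EiCP$(A,B)$ asks for $\lambda\in\mathbb R$ and $x\neq0$ such that

$$w=(\lambda B-A)x,\qquad x\ge0,\quad w\ge0,\quad x^tw=0.\tag{1}$$

Then $\lambda$ is a complementary eigenvalue and $x$ a complementary eigenvector. The problem goes back to Seeger [13] and appears in the stability analysis of systems with frictional contact [10].

The available algorithms include power and projection iterations [11] and an alternating direction method of multipliers [7]. When $A$ and $B$ are symmetric, (1) describes the stationary points of the Rayleigh quotient on the nonnegative orthant [12]. Active set [2], partial linearization [5] and difference-of-convex [8] methods have been designed for this case.

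Iusem, Júdice, Sessa and Sarabando [6] introduced four splitting methods, which solve a Linear Complementarity Problem (LCP) at each iteration. Their main result is that, for the methods A1, A2 and B2, a bounded sequence of iterates clusters only at complementary eigenvectors, and its Rayleigh quotients converge [6, Propositions 2.3, 3.3 and 4.6]. For A1, they also show that strict complementarity forces the cluster points to have a common support, and that a further simplicity assumption gives convergence of the iterates [6, Propositions 2.4 and 2.5]. Their analysis treats the three methods separately, in twelve statements. It invokes the convergence theory of projected descent methods for A2 and B2, and Ostrowski's theorem [9] twice for A1. The common support is obtained through a construction with interlaced subsequences. We know of no later proof of these results.

In this paper, we prove all these results with one preliminary proposition and one argument. The only outside result needed, beyond calculus and linear algebra, is the unique solvability of an LCP with a PD matrix. There are three simplifications.

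- A single nondecreasing scalar sequence shows, for the three methods at once, that the steps tend to zero.
- A direct estimate handles the line search, so that no theory of descent methods is needed.
- A continuous function that changes sign infinitely often along the iterates vanishes at a cluster point. This gives both the convergence of the Rayleigh quotients and, when applied to $x_i-w_i$, the common support.

As a by-product, the two refinements known for A1 extend to A2 and B2. The stepsize rule is left unspecified in the analysis of [6], while the experiments there use an exact search. Some rule is necessary (Remark 2.2), and we use a condition that covers the exact, Armijo and Wolfe searches.

Several ingredients are not new. The inequalities in Proposition 2.1 are essentially those of [6]. The comparison of varying norms occurs in [6, Proposition 4.5], where it keeps the iterates away from zero, and the discussion after that proposition notes that monotone Rayleigh quotients would allow a telescoping argument for B1. The change-of-sign argument is a scalar form of the idea behind Ostrowski's theorem. The argument for finiteness of the set of complementary eigenvalues comes from [12,13], and our treatment of the line search follows the classical reasoning of [1,14]. For general results on identifying supports under strict complementarity, see [3].

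Section 2 writes the four methods in a common form, and Section 3 proves the main result. Section 4, which is not needed for that proof, deals with B1 and with the boundedness question left open in [6]. Section 5 concludes.

## 2. A common form of the splitting methods for EiCP(*A*,*B*)

For $x\ne0$, define

$$\varphi(x)=\frac{x^tAx}{x^tBx},\qquad w(x)=\varphi(x)Bx-Ax.$$

Both maps are smooth, and $\varphi$ is bounded because it is homogeneous of degree zero. Moreover,

$$x^tw(x)=0.\tag{2}$$

Thus a nonzero $x\ge0$ is a complementary eigenvector if and only if $w(x)\ge0$, and its eigenvalue is then $\varphi(x)$. If $A$ and $B$ are symmetric, then

$$\nabla\varphi(x)=-\frac{2\,w(x)}{x^tBx}.\tag{3}$$

Each method of [6] uses a splitting $A=C-D$ and is specified by a matrix $M_k$ and a stepsize $\alpha_k$. In the table, SPD means symmetric PD, and SPSD means symmetric positive semi-definite.

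| Algorithm | Assumptions | $M_k$ | $\alpha_k$ |
|---|---|---|---|
| A1 | $B$ PD; $D$ SPD | $D$ | $1$ |
| A2 | $A$ symmetric; $B,D$ SPD | $D$ | line search |
| B1 | $A$ PD; $B$ SPD; $D$ SPSD | $\lambda_kB+D$ | $1$ |
| B2 | $A,B$ SPD; $D$ SPSD | $\lambda_kB+D$ | line search |

**Algorithms A1, A2, B1 and B2**

▹ **Initialization Step**

Select $D$ according to the table, and a nonzero $x^0\ge0$.

▹ **Iterative Step**

(i) Set $\lambda_k=\varphi(x^k)$ and $w^k=w(x^k)$.

(ii) Find $d^k$ such that

$$x^k+d^k\ge0,\qquad w^k+M_kd^k\ge0,\qquad (x^k+d^k)^t(w^k+M_kd^k)=0.\tag{4}$$

(iii) Set $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k\in(0,1]$.

With $y=x^k+d^k$, the vector $w^k+M_kd^k$ equals $Dy+(\lambda_kB-C)x^k$ for A1 and A2, and $(\lambda_kB+D)y-Cx^k$ for B1 and B2. So (4) is exactly the LCP used in [6]. It has a unique solution when $M_k$ is PD [4]. We omit the stopping test. If $d^k=0$, then $x^k$ is a complementary eigenvector; we set $\alpha_k=1$, and the sequence stays constant.

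For A2 and B2, let $h_k(\tau)=\varphi(x^k+\tau d^k)$. Throughout the paper, a line search is a rule that gives $h_k(\alpha_k)\ge h_k(0)$ and does not stop prematurely, in the following sense: there are constants $\kappa\ge1$ and $\theta<1$ such that, for each $k$,

$$\kappa\alpha_k\ge1\qquad\text{or}\qquad h_k'(\tau_k)\le\theta h_k'(0)\ \text{ for some }\tau_k\in[0,\kappa\alpha_k].\tag{5}$$

The usual rules have this property.

- The *exact* search maximizes $h_k$ on $[0,1]$. Then $\alpha_k=1$ or $h_k'(\alpha_k)=0$, so (5) holds with $\kappa=1$, $\theta=0$.
- The *Armijo* search, with $\beta,\sigma\in(0,1)$, takes the first $\alpha$ among $1,\beta,\beta^2,\dots$ with $h_k(\alpha)-h_k(0)\ge\sigma\alpha h_k'(0)$. If $\alpha_k<1$, then $\alpha_k/\beta$ was rejected, and the mean value theorem gives (5) with $\kappa=1/\beta$, $\theta=\sigma$.
- The curvature condition of the *Wolfe* search is the second alternative in (5), with $\tau_k=\alpha_k$.

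We write $\|u\|$ for the Euclidean norm and set $\|u\|_k^2=u^tM_ku$.

**Proposition 2.1:** *Each of the four algorithms is well defined. For all $k$, we have $0\ne x^k\ge0$, the matrix $M_k$ is SPD, and*

$$\|x^k+\tau d^k\|_k^2\ge\|x^k\|_k^2+\|\tau d^k\|_k^2\qquad(\tau\ge0),\tag{6}$$

$$-(w^k)^td^k=(x^k)^tM_kd^k+\|d^k\|_k^2\ge\|d^k\|_k^2.\tag{7}$$

**Proof:** Suppose that $0\ne x^k\ge0$. Then $M_k$ is SPD (for B1 and B2, note that $\lambda_k>0$), so $d^k$ exists and is unique. Multiplying $w^k+M_kd^k\ge0$ by $x^k$ and using (2), we get $(x^k)^tM_kd^k\ge0$. This gives (6) and, after expanding the equation in (4), also (7).

By (6), $x^k+\tau d^k\ne0$ for all $\tau\ge0$. For A2 and B2, (3) and (7) give $h_k'(0)>0$ when $d^k\ne0$, so the line search can be performed. Finally, $x^{k+1}$ is a convex combination of $x^k\ge0$ and $x^k+d^k\ge0$. Hence $0\neq x^{k+1}\ge0$, and the result follows by induction. ■

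**Remark 2.2:** An increase of $\varphi$ alone would not be an adequate stepsize rule. If $x^0$ is not a complementary eigenvector, some closed ball with centre $x^0$ and radius $r>0$ contains neither such a vector nor the origin. Since $h_k'(0)>0$ at iterates in this ball, we can increase $\varphi$ strictly at every step while keeping $\|x^{k+1}-x^k\|\le2^{-k-1}r$. The iterates then converge to a point of the ball, which is not a solution.

## 3. Convergence of Algorithms A1, A2 and B2

Let $I(x)=\{i:x_i>0\}$ be the support of $x\geq 0$, and let $x_I$, $A_I$, $B_I$ be the subvector and the principal submatrices indexed by $I$. If $(x,\lambda)$ solves (1) and $I=I(x)$, then $w_I=0$. Since $B_I$ is PD, and hence invertible, this reads

$$B_I^{-1}A_Ix_I=\lambda x_I.\tag{8}$$

There are finitely many sets $I$, so there are finitely many complementary eigenvalues. As in [6], a complementary eigenvalue $\lambda$ is called *strict* if $x+w>0$ in every solution of (1) with that $\lambda$.

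**Proposition 3.1:** *Let $\{(x^k,\lambda_k)\}$ be generated by Algorithm* A1, *or by Algorithm* A2 *or* B2 *with a line search satisfying* (5). *Assume that $\{x^k\}$ is bounded, and let $X$ be its set of cluster points. Then:*

(i) *$x^{k+1}-x^k\to0$, and $X\subset\{x:x^tMx=s\}$ for some SPD matrix $M$ and some $s>0$.*

(ii) *Every $\bar x\in X$ is a complementary eigenvector.*

(iii) *$\{\lambda_k\}$ converges to some $\lambda^*$, and $(\bar x,\lambda^*)$ solves EiCP$(A,B)$ for every $\bar x\in X$.*

(iv) *If $\lambda^*$ is strict, all points of $X$ have the same support $I$.*

(v) *If, in addition, the eigenspace of $B_I^{-1}A_I$ for $\lambda^*$ is one-dimensional (in particular, if $\lambda^*$ is a simple eigenvalue of this matrix), then $\{x^k\}$ converges to a complementary eigenvector $x^*$, and $x_I^*$ spans that eigenspace.*

**Proof:** (i) The sequence $\{M_k\}$ is nondecreasing in the positive semi-definite order and converges to an SPD matrix $M$. Indeed, it is constant for A1 and A2, while for B2 the sequence $\{\lambda_k\}$ is nondecreasing and bounded. Put $s_k=\|x^k\|_k^2$. By (6),

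$$s_{k+1}\ge\|x^{k+1}\|_k^2\ge s_k+\|x^{k+1}-x^k\|_0^2.\tag{9}$$

Being bounded, $\{s_k\}$ converges to some $s\ge s_0>0$. Both assertions follow. In particular, $0\notin X$.

(ii) Let $x^k\to\bar x$ along a subsequence, and take all limits along it. We claim that $d^k\to0$. For the indices with $\kappa\alpha_k\ge1$ (all indices in the case of A1, with $\kappa=1$), we have $\|d^k\|\le\kappa\|x^{k+1}-x^k\|\to0$. For the other indices, the point $z^k=x^k+\tau_kd^k$ given by (5) is within $\kappa\|x^{k+1}-x^k\|$ of $x^k$, so $z^k\to\bar x$. By (3), (7) and (5),

$$\frac{2(1-\theta)\|d^k\|_0^2}{(x^k)^tBx^k}\le(1-\theta)h_k'(0)\le h_k'(0)-h_k'(\tau_k)\le\|\nabla\varphi(x^k)-\nabla\varphi(z^k)\|\,\|d^k\|.$$

The difference of the gradients tends to zero, and hence so does $d^k$. Passing to the limit in $w^k+M_kd^k\ge0$ gives $w(\bar x)\ge0$, as required.

The next two items rest on the following observation.

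> (S) *If $f:\mathbb R^n\setminus\{0\}\to\mathbb R$ is continuous and has no zero in $X$, then $f(x^k)$ has a constant sign for all large $k$.*

Otherwise, $f(x^k)f(x^{k+1})\le0$ along a subsequence on which $x^k$ converges to some $\bar x\in X$. By (i), $x^{k+1}$ has the same limit, so $f(\bar x)^2\le0$, a contradiction.

(iii) If $\liminf\lambda_k<\limsup\lambda_k$, pick a number $c$ strictly between them that is not one of the finitely many complementary eigenvalues. By (ii), $f=\varphi-c$ has no zero in $X$. But $f(x^k)=\lambda_k-c$ changes sign infinitely often, contradicting (S). So the bounded sequence $\{\lambda_k\}$ has a limit $\lambda^*$, and $\varphi=\lambda^*$ on $X$ by continuity.

(iv) Fix $i$ and let $f(x)=x_i-w_i(x)$. By strictness, at each $\bar x\in X$ we have $f(\bar x)>0$ if $i\in I(\bar x)$, and $f(\bar x)<0$ otherwise. By (S), $f$ has the same sign at all points of $X$.

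(v) By (iv) and (8), $X$ lies on a half-line issuing from the origin. Such a half-line meets the ellipsoid in (i) only once. Hence the bounded sequence $\{x^k\}$ has a single cluster point $x^*$, and $x^*_I$ is an eigenvector by (8). ■

Items (i)–(iii) contain the convergence statements of [6, Propositions 2.3, 3.3 and 4.6]. Items (iv) and (v) contain [6, Propositions 2.4 and 2.5].

## 4. Further results

### 4.1. Algorithm B1

The convergence result obtained for B1 in [6, Proposition 4.2] is item (i) below. Our argument gives more in two cases. One of them is $D=0$, the choice recommended in [6].

**Proposition 4.1:** *Let $\{(x^k,\lambda_k)\}$ be generated by Algorithm* B1.

(i) *If $x^k\to x^*\ne0$, then $\lambda_k\to\varphi(x^*)$ and $(x^*,\varphi(x^*))$ solves EiCP$(A,B)$.*

(ii) *If $\{x^k\}$ is bounded, and either $D=0$ or $A$ is symmetric, then all the conclusions of Proposition 3.1 hold.*

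**Proof:** (i) Here $d^k=x^{k+1}-x^k\to0$ and $\{M_k\}$ is bounded, so it suffices to pass to the limit in (4).

(ii) As $\alpha_k=1$ and $\{M_k\}$ is bounded, only item (i) of Proposition 3.1 needs attention. If $D=0$, dividing (6) by $\lambda_k$ shows that its proof works with the constant matrix $B$ in place of $M_k$. If $A$ is symmetric, then (2), (7) and the positive definiteness of $A-\lambda_kB+M_k=A+D$ give

$$(\lambda_{k+1}-\lambda_k)(x^{k+1})^tBx^{k+1}=-2(w^k)^td^k+(d^k)^t(A-\lambda_kB)d^k\ge-(w^k)^td^k\ge0.\tag{10}$$

So $\{\lambda_k\}$ is nondecreasing, and the proof given for B2 applies. ■

**Remark 4.2:** Proposition 3.1 does not hold for B1 in general. Let

$$A=\begin{pmatrix}12&-57&9\\57&5&-7\\-9&7&5\end{pmatrix},\qquad B=\begin{pmatrix}1&2&2\\2&5&4\\2&4&5\end{pmatrix},\qquad D=uu^t,\quad u=\begin{pmatrix}4\\1\\2\end{pmatrix}.$$

The symmetric part of $A$ is $\operatorname{diag}(12,5,5)$ and the leading principal minors of $B$ all equal $1$, so the assumptions of B1 hold. With $e^1,e^2,e^3$ the canonical vectors, the following table verifies (4).

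| $x^k$ | $\lambda_k$ | $w^k$ | $x^k+d^k$ | $w^k+M_kd^k$ |
|---|---|---|---|---|
| $e^1$ | $12$ | $(0,-33,33)$ | $e^2$ | $(0,0,51)$ |
| $e^2$ | $1$ | $(59,0,-3)$ | $e^3$ | $(63,0,0)$ |
| $e^3$ | $1$ | $(-7,11,0)$ | $e^1$ | $(0,11,1)$ |

Starting from $e^1$, the algorithm cycles through these three vectors. None is a complementary eigenvector, since each $w^k$ has a negative component.

### 4.2. Boundedness in the symmetric case

**Proposition 4.3:** *The sequence $\{x^k\}$ is bounded for Algorithms* A2 *and* B2 *with the exact or the Armijo search, and for Algorithm* B1 *with $A$ symmetric.*

**Proof:** In all these cases $\delta_k=\lambda_{k+1}-\lambda_k\ge0$. Hence (9) holds, and $\sum_k\delta_k<\infty$ because $\varphi$ is bounded. Write $x=x^k$, $z=x^{k+1}$ and $g_k=-\alpha_k(w^k)^td^k$.

The Armijo rule and (3) give $g_k\le\delta_kx^tBx/(2\sigma)$. For B1, (10) gives $g_k\le\delta_kz^tBz$. For the exact search, $h_k'(\alpha_k)\ge0$ means that $(d^k)^tw(z)\le0$, so $x^tw(z)\ge0$ by (2). Using (2) again and the symmetry of $A$ and $B$,

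$$g_k=-z^tw(x)\le x^tw(z)-z^tw(x)=\delta_kx^tBz.$$

Since $\|x\|_0^2\le s_k\le s_{k+1}$ and $\|z\|_0^2\le s_{k+1}$, each of $x^tBx$, $x^tBz$ and $z^tBz$ is at most a fixed multiple of $s_{k+1}$.

Now (7) and $\alpha_k\le1$ give $\|z\|_k^2-s_k\le2g_k$, and $M_{k+1}-M_k$ is either $0$ or $\delta_kB$. Therefore, for some constant $\gamma$,

$$s_{k+1}-s_k\le2g_k+\delta_kz^tBz\le\gamma\delta_ks_{k+1}.$$

Choose $m$ with $\gamma\sum_{k\ge m}\delta_k\le1/2$. Summing from $m$ to $\ell-1$ and using the monotonicity of $\{s_k\}$, we get $s_\ell-s_m\le s_\ell/2$. Thus $\|x^\ell\|_0^2\le s_\ell\le2s_m$ for all $\ell>m$. ■

## 5. Conclusion

We have proved the convergence results of [6] for bounded sequences generated by A1, A2 and B2 with a single elementary argument, assuming the standard condition (5) on the line search. The argument extends to B1 when $D=0$ or $A$ is symmetric, although B1 may cycle in general. The boundedness assumption is unnecessary for A2 and B2 with an exact or Armijo search, and for B1 with symmetric $A$. We have not addressed the boundedness of the iterates of A1, or of B1 with nonsymmetric $A$.
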